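# Distributionally Robust Bayesian Quadrature Optimization with Regret Independent of the Number of Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian quadrature optimization (DRBQO) maximizes the worst-case expectation of a Gaussian process over a $\chi^2$ ball of radius $\rho$ around $n$ sampled contexts. Known Bayesian regret bounds involve the information gain over decisions and contexts jointly, and can be linear in the horizon $T$ whenever $T\le n$. We show that the usual maximum-variance choice of context does suffer this loss, and that a different choice avoids it. With the new rule, posterior sampling satisfies the standard regret bound of a problem without contexts whose noise variance is of order $1+\rho$. In particular, on a finite decision set $\mathcal X$ the regret is $O\big(\sqrt{(1+\rho)|\mathcal X|T\log|\mathcal X|}\big)$, uniformly over $n$ and over Gaussian priors of bounded variance. We prove a lower bound that matches up to logarithms of the radius and of $|\mathcal X|$. We also show that $\chi^2$ is the weakest power divergence for which a $\sqrt T$ rate holds uniformly in $n$.

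## 1 Introduction

Many expensive design problems call for a decision that performs well across a large collection of scenarios, such as validation folds, customers or weather records. The collection is only a sample, so the decision should also tolerate a reweighting of it. Nguyen et al. [2020] formalized this as

$$\max_{x\in\mathcal X}G(x),\qquad G(x):=\min_{P\in\mathcal P}\mathbb E_{P(w)}[f(x,w)].\tag{1}$$

Here $f$ is a black-box function with a Gaussian process (GP) prior, and $\mathcal P$ is a $\chi^2$ ball of radius $\rho$ around the empirical distribution of $n$ contexts.

Their algorithm, DRBQO, chooses the decision by posterior sampling and the context by maximum posterior variance. Their main theorem replaces the ball by a finite subset $\mathcal P$ and gives a Bayesian regret of order

$$\sqrt{T\gamma_T\log(T|\mathcal X||\mathcal P|)}+\gamma_T\sqrt{(1+2\rho)n},\tag{2}$$

where $\gamma_T$ is the maximum information gain over decision–context pairs.

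The quantity $\gamma_T$ measures the cost of learning $f$ in every context. If contexts are one-hot vectors under a fixed isotropic squared exponential kernel, then $\gamma_T=\Omega(\min\{n,T\})$. In that case (2), like any bound of order $\sqrt{T\gamma_T}$, is linear in $T$ until the budget exceeds the number of contexts.

We show that this cost is unnecessary. The posterior of $G(x)$ can be concentrated while nearly all the values $f(x,w)$ remain unknown, and contexts can be selected so that this happens. Our contributions are:

- Proving that maximum-variance context selection can incur regret of order $\min\{T,\sqrt{nT}\}$, even with two decisions and a fixed radius (Section 3).
- Giving a context rule with no tuning parameters (Section 4), whose regret bound needs only the information gain over decisions. The bound covers the whole ball and is free of the number and dimension of the contexts (Section 5).
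- Establishing lower bounds that determine the optimal dependence on $T$, $|\mathcal X|$ and $\rho$ up to logarithms, as well as the optimal exponents for weaker divergences (Section 5).

## 2 Related Work

This paper belongs to the literature on Bayesian optimization under uncertain contexts. After Nguyen et al. [2020], regret bounds were obtained for maximum mean discrepancy balls [Kirschner et al., 2020], conditional value-at-risk [Nguyen et al., 2021], and more general objectives under posterior sampling [Tay et al., 2024]. The sharpest Bayesian bound we know for (1) is $O\big(\sqrt{T\gamma_T\log(n|\mathcal X|)}\big)$, proved by Inatsu [2025] for the points reported by a randomized confidence bound method. All these results use the joint information gain. Without contexts, Iwazaki [2025], Takeno and Iwazaki [2026] and Zheng [2026] improve on $\sqrt{T\gamma_T}$ for smooth priors by localizing near the maximizer. Their gain concerns the decision space, whereas ours concerns the context space.

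Related phenomena are known in distributionally robust learning. Levy et al. [2020] obtain gradient complexities independent of $n$ for convex losses. Duchi and Namkoong [2021] show that statistical rates for power divergences change at $\chi^2$. Neither work treats noisy black-box queries under a GP prior.

Our proofs use probability matching [Russo and Van Roy, 2014] and a standardized maximum as in Takeno et al. [2024]. The context rule adapts the lower barrier method of Batson et al. [2012]. Randomized versions of that method appear in Cohen et al. [2016] and Chkifa and Dolbeault [2024], and a dimension-free version in Chkifa et al. [2026]. In our setting each decision has its own barrier potential, and the decisions are chosen adaptively. The new step is that posterior sampling lets us control only the potential of the unknown optimal decision.

## 3 Problem Setup

**Model.** Let $S_n$ be a set of $n$ contexts. Unless stated otherwise, $\mathcal X$ is finite and $K=|\mathcal X|$. We assume $f\sim\mathrm{GP}(\mu_0,k)$ on $\mathcal X\times S_n$, with known $\mu_0$ and $k$ and with $k(z,z)\le1$ for all $z$. In round $t$ a policy picks $(x_t,w_t)$ and observes $y_t=f(x_t,w_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. We write $H_t$ for the queries and observations of the first $t$ rounds, and $\mu_t,C_t$ for the posterior mean and covariance.

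A kernel $\bar k$ on $\mathcal X$ is a *decision kernel* if $\bar k-k(\cdot,w;\cdot,w)$ is positive semidefinite for every $w$. This places no condition on correlations between different contexts. If $k$ is a squared exponential (SE) or Matérn kernel on $\mathbb R^d\times\mathbb R^m$, we can take $\bar k$ to be the same kernel on $\mathbb R^d$. The joint and decision information gains are

$$\gamma_T=\max_{z_1,\dots,z_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_i,z_j)]\big),\qquad \bar\gamma_T(\lambda)=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\lambda^{-1}[\bar k(x_i,x_j)]\big).$$

**Optimization goal.** For $g:S_n\to\mathbb R$ put $\|g\|_a=(\frac1n\sum_w|g(w)|^a)^{1/a}$. The $\chi^2$ ball of Nguyen et al. [2020] is the set of distributions

$$\mathcal P_{n,\rho}=\{P:\|nP\|_2^2\le1+2\rho\}.$$

Every distribution satisfies $\|nP\|_2^2\le n$, so we define

$$\kappa=\min\{1+2\rho,\,n\},\qquad \bar\sigma=\max\{1,\sigma\},\qquad \tau^2=\kappa\bar\sigma^2 .$$

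By default $\mathcal P=\mathcal P_{n,\rho}$ in (1). Let $x^*$ maximize $G$, with ties always broken by one fixed rule. The $\rho$-regret of a decision $x$ is $G(x^*)-G(x)$.

**Failure of the standard context rule.** DRBQO takes $w_t\in\arg\max_wC_{t-1}(x_t,w;x_t,w)$, as does the simulator variant of Kirschner et al. [2020]. This rule can spend the whole budget on contexts that do not distinguish the decisions.

**Proposition 1.** *Let $K=2$ and $D=\lfloor n/(4+8\rho)\rfloor\ge1$. For every $T$ there is a centered prior under which every policy using the maximum-variance context satisfies*

$$\sum_{t=1}^T\mathbb E[G(x^*)-G(x_t)]\ge\frac{T}{2\sqrt\pi}\Big(1+\frac T{D\sigma^2}\Big)^{-1/2}.$$

*Proof.* Put $\alpha^2=(1+T/(D\sigma^2))^{-1}$ and call $D$ of the contexts decoys. Set $f(x,w)=U_w$ at decoys and $f(x,w)=\alpha Z_x$ elsewhere, where all $U_w$ and $Z_x$ are independent standard normal variables.

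Before each round some decoy has been queried fewer than $T/D$ times, so its posterior variance exceeds $\alpha^2$. Hence only decoys are queried, and $x_t$ is independent of $(Z_1,Z_2)$.

By Cauchy–Schwarz, each $P\in\mathcal P_{n,\rho}$ gives the decoys mass at most $\sqrt{(1+2\rho)D/n}\le1/2$. Thus $G(x^*)-G(x_t)\ge\frac\alpha2(\max_xZ_x-Z_{x_t})$. The right side has mean $\alpha/(2\sqrt\pi)$. ∎

## 4 Algorithmic Approach

Algorithm 1 keeps the decision step of DRBQO and changes the context step. It maintains an auxiliary kernel $\Lambda_t$, which is large where the actual queries have fallen behind an even spread over the contexts.

For a kernel $\Lambda$, a list of points $Z$ and a real number $\lambda$, write

$$\mathrm{Upd}(\Lambda;Z,\lambda)(z,z')=\Lambda(z,z')-\Lambda(z,Z)\big(\Lambda(Z,Z)+\lambda I\big)^{-1}\Lambda(Z,z').$$

This is the GP covariance update with noise variance $\lambda$. A negative $\lambda$ removes information.

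> **Algorithm 1: Balanced DRBQO**
>
> Set $\Lambda_0=k$. For $t=1,\dots,T$:
>
> 1. Draw $\tilde f_t\sim\mathrm{GP}(\mu_{t-1},C_{t-1})$ and let $x_t$ maximize $\min_{P\in\mathcal P}\mathbb E_P[\tilde f_t(x,w)]$.
> 2. Put $\omega_t(w)=1+\Lambda_{t-1}(x_t,w;x_t,w)$ and $c_t=n/\big(5\sum_w\omega_t(w)\big)$.
> 3. With probability $1/2$, let $w_t$ maximize $C_{t-1}(x_t,w;x_t,w)$. Otherwise draw $w_t$ with probabilities proportional to $\omega_t$.
> 4. Observe $y_t$ and compute $\mu_t,C_t$.
> 5. Set $\Lambda'=\mathrm{Upd}(\Lambda_{t-1};\{x_t\}\times S_n,-n/c_t)$ and $\Lambda_t=\mathrm{Upd}(\Lambda';(x_t,w_t),1)$.
>
> Output a maximizer of $\mathbb E[G(x)\mid H_T]$.

Each round evaluates $f$ once. The context rule does not use $\rho$, $T$ or $\bar k$.

To interpret step 5, factor $k(z,z')=\phi(z)^\top\phi(z')$ and put

$$\phi_t=\phi(x_t,w_t),\qquad M(x)=\frac1n\sum_w\phi(x,w)\phi(x,w)^\top .$$

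Define $A_0=I$, $B_t=A_{t-1}-c_tM(x_t)$ and $A_t=B_t+\phi_t\phi_t^\top$. For a vector $h$, write $h(x,w)=h^\top\phi(x,w)$.

**Proposition 2.** *Algorithm 1 is well defined. For every $t\ge1$ we have $0<c_t\le1/5$, $B_t\succeq\frac45A_{t-1}\succ0$ and $\Lambda_t(z,z')=\phi(z)^\top A_t^{-1}\phi(z')$. Moreover, for all $h$,*

$$\sum_{i\le t}c_i\|h(x_i,\cdot)\|_2^2\le h^\top h+\sum_{i\le t}h(x_i,w_i)^2.\tag{3}$$

*Proof.* Assume inductively that $A_{t-1}\succ0$ and that the formula for $\Lambda_{t-1}$ holds. Put $u=\operatorname{tr}(M(x_t)A_{t-1}^{-1})$. Then $c_t=1/(5+5u)$ and $M(x_t)\preceq uA_{t-1}$. Therefore $A_t\succeq B_t\succeq\frac45A_{t-1}\succ0$.

The Gram matrix of $\Lambda_{t-1}$ on $\{x_t\}\times S_n$ has trace $nu<n/c_t$, so the first inverse in step 5 exists. Two applications of the Woodbury identity give the formula for $\Lambda_t$. Finally, (3) is the inequality $h^\top A_th\ge0$. ∎

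Thus the single query in round $t$ does the work of a fraction $c_t$ of a query spread over all contexts. The analysis shows that $c_t$ is typically of constant order.

## 5 Theoretical Analysis

**Definition 1 (Bayesian regret).** For a given policy,

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E[G(x^*)-G(x_t)].$$

The regret bounded in (2) has $\mathbb E_{P_t}[f(x_t,w)]$ in place of $G(x_t)$, for some $P_t\in\mathcal P$ chosen by the policy. It is never larger than ours, so our upper bounds apply to it too.

**Theorem 1.** *Let $\mathcal P$ be any nonempty closed subset of $\mathcal P_{n,\rho}$, and let $\bar k$ be any decision kernel. For all $T$, Algorithm 1 satisfies*

$$\mathrm{BayesRegret}(T)\le30\sqrt{T\,\Gamma_T\log(eK)},\qquad \Gamma_T=\min\Big\{\frac{\gamma_T}{\log(1+\sigma^{-2})},\ \ \tau^2\bar\gamma_T(\tau^2),\ \ \tau^2K\Big\}.$$

The first term in $\Gamma_T$ removes $T$ and $|\mathcal P|$ from the logarithm in (2), along with the additive term. It also removes $n$ from the logarithm in the bound of Inatsu [2025].

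The other two terms are the main improvement. The second is, up to a constant, what the first would be for a problem with no contexts, kernel $\bar k$ and noise variance $\tau^2$. The third holds for every prior. On the instance of Proposition 1 with $n=T$ and fixed $\rho,\sigma$, DRBQO has regret $\Omega(T)$, while Algorithm 1 has regret $O(\sqrt T)$.

The theorem also covers conditional value-at-risk at level $1/\kappa$, whose ambiguity set $\{P:nP\le\kappa\}$ lies in the ball. The output of Algorithm 1 has expected $\rho$-regret at most $\mathrm{BayesRegret}(T)/T$, because its posterior expected value is at least that of each $x_t$.

*Proof outline.* Although $G(x)$ is not Gaussian, it is a Lipschitz function of a Gaussian vector. It therefore concentrates around its own posterior mean. Inequality (3) bounds the Lipschitz constant in terms of the decisions alone. The barrier potential at $x^*$ has a bounded second moment, and probability matching transfers this control to the weights $c_t$. Appendix A gives the full proof.

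The next result shows that the dependence on the radius is necessary. Our lower bounds allow randomized policies that know the prior and the horizon.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $n,T\ge1$, $\rho\ge0$, $K\ge2$, $\sigma>0$ and $\alpha_0\in(0,1]$, there is a centered prior with decision kernel $\alpha_0^2\mathbf 1\{x=x'\}$ under which every policy satisfies*

$$\mathrm{BayesRegret}(T)\ge c\,\frac{\min\{\alpha_0T,\ \sigma\sqrt{\kappa KT}\}}{\log^{5/2}(2\kappa K)}.$$

For fixed $\sigma$ and $T\ge\kappa K$, Theorems 1 and 2 show that the optimal Bayesian regret under the hardest Gaussian prior is

$$\sqrt{\min\{1+2\rho,n\}\,K\,T},$$

up to a factor $O(\log^3(2\kappa K))$. This factor does not grow with $T$, and for fixed $\rho$ it is bounded in $n$.

Theorem 1 extends to continuous decisions.

**Corollary 1.** *Let $\mathcal X\subset[0,1]^d$ be compact, $\mu_0=0$ and $T\ge\max\{2,\kappa\}$. Let $k$ be an SE kernel, or a Matérn kernel with $\nu>1$, on $\mathbb R^d\times\mathbb R^m$. Then Algorithm 1 satisfies*

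$$\mathrm{BayesRegret}(T)\le\begin{cases}C\sqrt{\kappa T\log^{d+2}T}&\text{(SE)},\\[2pt] C\,\kappa^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\log^{3/2}T&\text{(Matérn)}.\end{cases}$$

*The constant $C$ depends only on $d,\nu,\sigma$ and the decision length scales. It does not depend on $n$, $m$, the contexts or their length scales.*

For comparison, using the joint Matérn information gain on $\mathbb R^{d+m}$ gives the exponent $\frac{\nu+d+m}{2\nu+d+m}$, which tends to $1$ as $m$ grows. Appendix C proves the corollary. It also shows that the Matérn rate is optimal, up to logarithms, over the class of priors having a Matérn decision kernel.

Finally, we consider weaker divergence constraints. The sets below are the Cressie–Read, or power divergence, balls of order $a$, and $a=2$ is the $\chi^2$ case.

**Theorem 3.** *Let $1<a\le2$, $r>1$ and $\mathcal P=\{P:\|nP\|_a\le r\}$. For every $n$ and every prior, Algorithm 1 satisfies*

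$$\mathrm{BayesRegret}(T)\le30\,r\,(\bar\sigma^2K)^{1-1/a}\,T^{1/a}\sqrt{\log(eK)}.$$

*Conversely, there is $c(r,\sigma)>0$ such that for all $T\ge K\ge2$ there are an $n$ and a Gaussian prior under which every policy satisfies*

$$\mathrm{BayesRegret}(T)\ge c(r,\sigma)\,K^{1-1/a}\,T^{1/a}/\log^{5/2}(2T).$$

Balls of order $a>2$ lie inside $\chi^2$ balls. Hence a $\sqrt T$ rate uniform in $n$ is attainable exactly when $a\ge2$. The upper bound is proved in Appendix A, and the lower bounds of Theorems 2 and 3 in Appendices B.1 and B.2.

## 6 Discussion

We have shown that the worst-case statistical cost of $\chi^2$ robustness is governed by the radius of the ball, however many contexts there are. Posterior sampling attains this cost, up to logarithms of $\kappa$ and $K$, once its context rule is changed.

The results assume a correctly specified prior, and we report no experiments. The algorithm saves evaluations of $f$, but its computation still grows with $n$. The lower bounds concern the hardest prior in a class, so a particular smooth prior may allow a further gain from localization. Closing the logarithmic gap between Theorems 1 and 2 remains open.

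## Appendix A

This appendix proves Theorem 1 and the upper bound in Theorem 3.

**Notation.** Here $\mathcal P$ is any nonempty closed set of distributions on $S_n$. Put $V_t=I+\sigma^{-2}\sum_{i\le t}\phi_i\phi_i^\top$, so that $C_t(z,z')=\phi(z)^\top V_t^{-1}\phi(z')$. Let $\mathcal E_t=\{h:h^\top V_th\le1\}$. Define $\bar G_t(x)=\mathbb E[G(x)\mid H_t]$ and

$$s_t(x)=\max_{P\in\mathcal P}\Big(\sum_{w,w'}P(w)P(w')C_t(x,w;x,w')\Big)^{1/2}=\max_{P\in\mathcal P}\ \max_{h\in\mathcal E_t}\ \mathbb E_P[h(x,w)].\tag{4}$$

The second equality is the duality between the norms given by $V_t^{-1}$ and $V_t$. By (3), every $h\in\mathcal E_t$ satisfies

$$h^\top h\le1,\qquad |h(x,w)|\le1,\qquad\sum_{i\le t}c_i\|h(x_i,\cdot)\|_2^2\le\bar\sigma^2.\tag{5}$$

In particular $s_t\le1$. Finally, put

$$u_t(x)=\operatorname{tr}(M(x)A_t^{-1}),\qquad c_t(x)=\frac1{5+5u_{t-1}(x)}.$$

The function $c_t(\cdot)$ is determined by $H_{t-1}$, and $c_t=c_t(x_t)$.

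**Lemma 1.** *Let $\xi_t=\max_x\,(G(x)-\bar G_{t-1}(x))_+/s_{t-1}(x)$, with $0/0=0$. Then $(\mathbb E\,\xi_t^{10})^{1/10}\le\sqrt{6\log(eK)}$.*

*Proof.* Given $H_{t-1}$, the vector $f(x,\cdot)$ has the law of $\mu_{t-1}(x,\cdot)+\Sigma^{1/2}\zeta$, where $\Sigma$ is its posterior covariance and $\zeta$ is standard normal. As a minimum of affine functions of $\zeta$, $G(x)$ has Lipschitz constant at most $\max_P\|\Sigma^{1/2}P\|=s_{t-1}(x)$.

An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $Lz$ with probability at most $e^{-z^2/2}$ [Boucheron et al., 2013, Theorem 5.6]. Hence $\Pr(\xi_t>z)\le Ke^{-z^2/2}$ for $z>0$.

So $\xi_t^2$ is stochastically dominated by $2\log K+2E$, where $E$ is a unit exponential variable. Its $L^5$ norm is at most $2\log K+2\cdot120^{1/5}\le6\log(eK)$. ∎

**Lemma 2.** *For all $t\ge0$, $\mathbb E[u_t(x^*)^2]\le1$. Consequently $\mathbb E[c_t(x^*)^{-2}]\le100$ for all $t\ge1$.*

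*Proof.* Let $\mathbb E'$ denote expectation given $(f,H_{t-1},x_t)$. Abbreviate $A=A_{t-1}$, $B=B_t$, $M=M(x_t)$ and $\phi_w=\phi(x_t,w)$.

Step 3 uses fresh randomness. Under this conditioning, the probability that $w_t=w$ is therefore at least

$$\frac{5c_t}{2n}\big(1+\phi_w^\top A^{-1}\phi_w\big)\ge\frac{2c_t}n\big(1+\phi_w^\top B^{-1}\phi_w\big),$$

where we used $B\succeq\frac45A$. The Sherman–Morrison formula then gives

$$\mathbb E'[B^{-1}-A_t^{-1}]=\mathbb E'\Big[\frac{B^{-1}\phi_t\phi_t^\top B^{-1}}{1+\phi_t^\top B^{-1}\phi_t}\Big]\succeq2c_tB^{-1}MB^{-1}\succeq2(B^{-1}-A^{-1}).\tag{6}$$

For the last step, put $R=c_tB^{-1/2}MB^{-1/2}$. Then $A^{-1}=B^{-1/2}(I+R)^{-1}B^{-1/2}$ and $(I+R)^{-1}\succeq I-R$.

The point $x^*$ is a function of $f$, so it is fixed under the conditioning. Put $u=u_{t-1}(x^*)$ and $v=\operatorname{tr}(M(x^*)B^{-1})$. Since $A_t\succeq B$, we have $0\le u_t(x^*)\le v$. Taking the trace of (6) against $M(x^*)$ gives $\mathbb E'[u_t(x^*)]\le2u-v$. Therefore

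$$\mathbb E'[u_t(x^*)^2]\le v(2u-v)=u^2-(v-u)^2\le u^2 .$$

The first claim follows by induction from $u_0(x^*)=\operatorname{tr}M(x^*)\le1$. The second follows from the triangle inequality in $L^2$. ∎

For $p>0$ define

$$\Psi_p=\Big(\frac1T\,\mathbb E\sum_{t=1}^Tc_t\,s_{t-1}(x_t)^p\Big)^{1/p}.$$

**Lemma 3.** *We have $\mathrm{BayesRegret}(T)\le10\,T\sqrt{\log(eK)}\,\Psi_{5/3}$, and $\Psi_{5/3}\le\Psi_2$.*

*Proof.* Given $H_{t-1}$, the decision $x_t$ is independent of $f$ and has the law of $x^*$. Thus $\mathbb E\,G(x_t)=\mathbb E\,\bar G_{t-1}(x_t)=\mathbb E\,\bar G_{t-1}(x^*)$. It follows that

$$\mathbb E[G(x^*)-G(x_t)]\le\mathbb E[\xi_t\,s_{t-1}(x^*)]=\mathbb E\Big[\xi_t\cdot c_t(x^*)^{-3/5}\cdot\big(c_t(x^*)s_{t-1}(x^*)^{5/3}\big)^{3/5}\Big].$$

Apply Hölder's inequality with exponents $10$, $10/3$ and $5/3$. By Lemmas 1 and 2, the right side is at most

$$\sqrt{6\log(eK)}\cdot100^{3/10}\cdot\big(\mathbb E[c_t(x^*)s_{t-1}(x^*)^{5/3}]\big)^{3/5}.$$

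The functions $c_t(\cdot)$ and $s_{t-1}(\cdot)$ are determined by $H_{t-1}$, so we may replace $x^*$ by $x_t$ in the last expectation. Since $\sqrt6\cdot100^{3/10}<10$, summing over $t$ and using concavity proves the first claim.

For the second, $c_t\le1$ gives $c_ts^{5/3}\le(c_ts^2)^{5/6}$, and Jensen's inequality applies. ∎

**Lemma 4.** *The following bounds hold.*

1. *$T\Psi_2^2\le\gamma_T/\log(1+\sigma^{-2})$.*
2. *If $\mathcal P\subset\mathcal P_{n,\rho}$, then $T\Psi_2^2\le6\tau^2\bar\gamma_T(\tau^2)$.*
3. *If $1<a\le2$ and $\|nP\|_a\le r$ for all $P\in\mathcal P$, then $\Psi_{5/3}\le3r(\bar\sigma^2K/T)^{1-1/a}$.*

*Proof of 1.* The standard deviation of a convex combination is at most the largest standard deviation of its terms. By step 3,

$$s_{t-1}(x_t)^2\le\max_wC_{t-1}(x_t,w;x_t,w)\le2\,\mathbb E[C_{t-1}(x_t,w_t;x_t,w_t)\mid H_{t-1},x_t].$$

Every query sequence satisfies $\sum_tC_{t-1}(x_t,w_t;x_t,w_t)\le2\gamma_T/\log(1+\sigma^{-2})$ [Srinivas et al., 2010, Lemmas 5.3–5.4]. The claim follows from $c_t\le1/5$.

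*Proof of 2.* Factor $\bar k(x,x')=\psi(x)^\top\psi(x')$ and put

$$W_t=I+\tau^{-2}\sum_{i\le t}c_i\,\psi(x_i)\psi(x_i)^\top .$$

Fix $P\in\mathcal P$ and $h\in\mathcal E_t$, and let $g(x)=\mathbb E_P[h(x,w)]$.

Each function $h(\cdot,w)$ lies in the unit ball of the reproducing kernel Hilbert space of $k(\cdot,w;\cdot,w)$. Since $\bar k-k(\cdot,w;\cdot,w)$ is positive semidefinite, this ball lies in the unit ball for $\bar k$ [Aronszajn, 1950]. By convexity, $g=\beta^\top\psi$ for some $\beta$ with $\beta^\top\beta\le1$.

Cauchy–Schwarz gives $g(x)^2\le\kappa\|h(x,\cdot)\|_2^2$. By (5), $\sum_{i\le t}c_ig(x_i)^2\le\tau^2$, and so $\beta^\top W_t\beta\le2$. From (4) we obtain

$$s_t(x)^2\le2\,\psi(x)^\top W_t^{-1}\psi(x).$$

Put $b_t=c_t\tau^{-2}\psi(x_t)^\top W_{t-1}^{-1}\psi(x_t)$. Since $c_ts_{t-1}^2\le1\le\tau^2$,

$$c_ts_{t-1}(x_t)^2\le2\tau^2\min\{1,b_t\}\le3\tau^2\log(1+b_t).$$

The matrix determinant lemma and $c_t\le1$ give $\sum_t\log(1+b_t)=\log\det W_T\le2\bar\gamma_T(\tau^2)$.

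*Proof of 3.* Put $\eta=1-1/a\le1/2$ and $N_t(x)=\sum_{i\le t}c_i\mathbf 1\{x_i=x\}$. Let $h\in\mathcal E_{t-1}$. Hölder's inequality and $|h|\le1$ give

$$\mathbb E_P[h(x,w)]\le r\|h(x,\cdot)\|_{1/\eta}\le r\|h(x,\cdot)\|_2^{2\eta}.$$

By (5), $N_t(x_t)\|h(x_t,\cdot)\|_2^2\le\bar\sigma^2+c_t\le1.2\,\bar\sigma^2$. Hence $s_{t-1}(x_t)\le r\big(1.2\,\bar\sigma^2/N_t(x_t)\big)^\eta$.

Let $q=5\eta/3\le5/6$. Compare the sum for each decision with an integral, then use concavity and $\sum_xN_T(x)\le T/5$:

$$\frac1T\sum_tc_tN_t(x_t)^{-q}\le\frac1T\sum_x\frac{N_T(x)^{1-q}}{1-q}\le6\cdot5^{-1/6}\,(K/T)^q .$$

The claim follows because $(6\cdot5^{-1/6})^{3/5}\sqrt{1.2}<3$. ∎

Theorem 1 follows from Lemmas 3 and 4, using part 3 with $a=2$ and $r=\sqrt\kappa$. Part 3 with general $a$ gives the upper bound in Theorem 3.

## Appendix B.1

This appendix proves the lemma behind both lower bounds. It follows the usual change-of-measure scheme for bandits [Auer et al., 2002], with a coupling suited to Gaussian priors.

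Fix $K\ge2$ and $J\ge1$, and let $\Phi$ be the standard normal distribution function. Define $\ell$, $b$ and $\delta$ by

$$\ell=\log(2KJ),\qquad\Phi(b)^J=1/K,\qquad\delta=1/(13\,\ell^{3/2}).$$

Partition $S_n$ into $\Omega_0,\dots,\Omega_J$, where $\Omega_0$ may be empty. Let $(Z_{xj})$ be a $K\times J$ array of independent standard normal variables, and write $Z_x^{\max}=\max_jZ_{xj}$. Consider a prior of the form

$$f(x,w)=\mu_0(w)-\alpha\sum_{j=1}^JZ_{xj}\mathbf 1\{w\in\Omega_j\}.\tag{7}$$

Let $E_x$ be the event that $Z_x^{\max}\le b$ and $Z_{x'}^{\max}>b+\delta$ for all $x'\ne x$.

**Lemma 5.** *Suppose $0<\alpha\le\frac\sigma{30\ell}\sqrt{KJ/T}$. Suppose also that, for each $x$, on $E_x$ we have $G(x)-G(x')\ge\Delta>0$ for all $x'\ne x$. Then every policy has $\mathrm{BayesRegret}(T)\ge\Delta T/500$.*

*Proof.* **Step 1: the probability of $E_x$.** Put $\theta=1-\Phi(b)$. From $(1-\theta)^J=1/K$ we get $1/(2J)\le\theta\le\ell/J$. Also $e^{-b^2/2}\ge\min\{\theta,1-\theta\}\ge e^{-\ell}$, so $|b|\le\sqrt{2\ell}$.

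We use the Mills ratio bound $\Phi'(z)\le(1+z)(1-\Phi(z))$ for $z\ge0$. If $b\ge0$ then $\Phi(b)\ge1/2$, and if $b<0$ then $\theta\ge1/2$. In both cases

$$J\,\Phi'(b)/\Phi(b)\le2J(1+|b|)\theta\le5\ell^{3/2}.$$

Since $\log\Phi$ is concave,

$$p:=\Phi(b+\delta)^J\le e^{5/13}/K\le3/(2K)\le3/4.$$

On this range $1-p\ge e^{-2p}$. Hence $\Pr(E_x)=(1-p)^{K-1}/K\ge e^{-3}/K$.

**Step 2: a coupling.** Let $\mathbb P_x$ be the law conditional on $E_x$. Let $\mathbb P_0$ be the law conditional on $Z_{x'}^{\max}>b+\delta$ for all $x'$. Under both, the rows of $Z$ are independent, and only the law of row $x$ differs.

Take independent standard normal vectors $Y,U\in\mathbb R^J$, with $Y$ conditioned on $\max_jY_j\le b$ and $U$ conditioned on $\max_jU_j>b+\delta$. Put $Y'_j=U_j$ if $U_j>b$, and $Y'_j=Y_j$ otherwise.

Given the positions and values of the entries of $U$ above $b$, its other entries are independent normals truncated at $b$. So $Y'$ has the law of $U$. We may therefore use $Y$ as row $x$ under $\mathbb P_x$, and $Y'$ as row $x$ under $\mathbb P_0$.

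The densities of $Y$ and $U$ relative to the standard normal law are at most $K$ and $4$, respectively. Let $\zeta\sim\mathcal N(0,1)$. Jensen's inequality and $\mathbb Ee^{\zeta^2/4}=\sqrt2$ give

$$\mathbb E\max_jY_j^2\le4\log(\sqrt2KJ)\le4\ell,\qquad\mathbb E[\zeta^2\mid\zeta>b]\le4\log(\sqrt2/\theta)\le4\ell .$$

Thus $\mathbb E[(Y_j-Y_j')^2\mid Y]\le8\theta(Y_j^2+4\ell)$, and

$$\mathbb E\max_j\mathbb E[(Y_j-Y'_j)^2\mid Y]\le64\,\ell^2/J.\tag{8}$$

**Step 3: change of measure.** Let $T_x$ be the number of rounds with $x_t=x$, and put $L=\lfloor3T/(2K)\rfloor$. Stop the interaction when $x$ is chosen for the $(L+1)$-th time, before that observation is made, or at the horizon if this never happens. The stopped history determines whether $T_x\le L$.

Apply the chain rule for relative entropy to the stopped history together with $Y$, $U$ and the other rows. These latent variables have the same law under $\mathbb P_x$ and $\mathbb P_0$. An observation at $x$ with a context in $\Omega_j$, $j\ge1$, contributes $\alpha^2(Y_j-Y'_j)^2/(2\sigma^2)$. All other observations contribute zero.

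Under $\mathbb P_x$, the vector $U$ is independent of $Y$ and the history, so we can average over $U$ first. There are at most $L$ contributing observations. By (8) and data processing, the stopped histories satisfy

$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_0)\le\frac{\alpha^2L}{2\sigma^2}\cdot\frac{64\ell^2}J\le\frac{48}{900}<\frac1{18}.$$

Pinsker's inequality gives $\mathbb P_x(T_x\le L)\ge\mathbb P_0(T_x\le L)-1/6$.

At most $T/(L+1)\le2K/3$ decisions can have $T_x>L$. Hence $\sum_x\mathbb P_x(T_x\le L)\ge K/6$.

On $E_x\cap\{T_x\le L\}$, at least $T/4$ rounds each cost at least $\Delta$. The events $E_x$ are disjoint, so

$$\mathrm{BayesRegret}(T)\ge\frac{e^{-3}}K\cdot\frac K6\cdot\frac{\Delta T}4\ge\frac{\Delta T}{500}.\qquad∎$$

## Appendix B.2

**Proof of Theorem 2.** Partition $S_n$ into $J=\lfloor n/\lceil n/\kappa\rceil\rfloor$ blocks $\Omega_1,\dots,\Omega_J$, each of size at least $n/\kappa$. Then $\kappa/4\le J\le\kappa$, and the uniform distribution on each block belongs to $\mathcal P_{n,\rho}$.

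Use (7) with $\Omega_0=\emptyset$, $\mu_0=0$ and

$$\alpha=\min\Big\{\alpha_0,\ \frac\sigma{30\ell}\sqrt{KJ/T}\Big\}.$$

Then $\alpha_0^2\mathbf 1\{x=x'\}$ is a decision kernel, and $G(x)=-\alpha Z_x^{\max}$. Lemma 5 applies with $\Delta=\alpha\delta$ and gives regret at least $\alpha T/(6500\,\ell^{3/2})$. Substituting $J\ge\kappa/4$ and $1\le\ell\le\log(2\kappa K)$ completes the proof. ∎

**Proof of the lower bound in Theorem 3.** Choose an integer $n_0\ge2$, depending only on $r$, with $n_0/(n_0-1)\le(1+r)/2$. Put $J=\lfloor T/K\rfloor$ and $n=n_0J$. Let $\Omega_1,\dots,\Omega_J$ be singletons, let $\Omega_0$ contain the remaining contexts, and let $Q_j$ be uniform on $\Omega_j$.

We have $\|nQ_0\|_a\le(1+r)/2$ and $\|nQ_j\|_a=n^{1-1/a}$ for $j\ge1$. By the triangle inequality, $(1-v)Q_0+vQ_j\in\mathcal P$ for

$$v=\min\{1,(r-1)/2\}\,n^{-(1-1/a)}.$$

Use (7) with $\alpha=\min\{1,\frac\sigma{30\ell}\sqrt{KJ/T}\}$, with $\mu_0=0$ on $\Omega_0$, and with $\mu_0=\alpha b$ elsewhere.

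On $E_x$ we have $f(x,\cdot)\ge0$, so $G(x)\ge0$. For each $x'\ne x$, the function $f(x',\cdot)$ vanishes on $\Omega_0$ and is below $-\alpha\delta$ on some $\Omega_j$. So $G(x')\le-v\alpha\delta$.

Lemma 5 applies with $\Delta=v\alpha\delta$. The result follows from $KJ\ge T/2$, $n\le n_0T/K$ and $\ell\le\log(2T)$. ∎

## Appendix C

This appendix proves Corollary 1 and the optimality claim that follows it. Constants depend only on the quantities listed in the corollary.

**Compact decision sets.** The features now lie in a separable Hilbert space. The operators $A_t,B_t,V_t,W_t$ are the identity plus finite rank, so Proposition 2, Lemma 2 and part 2 of Lemma 4 hold with the same proofs. We break ties lexicographically.

Both kernels satisfy $\|\phi(x,w)-\phi(x',w)\|\le C\|x-x'\|$. By (4), $s_t$ is therefore $C$-Lipschitz. By Kolmogorov's continuity theorem, each $f(\cdot,w)$ has a version that is $\frac12$-Hölder on $[0,1]^d$, with a constant $L_w$ satisfying $\mathbb EL_w^2\le C$.

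By Cauchy–Schwarz, $G$ is then $\frac12$-Hölder with constant $\hat L=(\frac\kappa n\sum_wL_w^2)^{1/2}$. We have $\mathbb E\hat L\le C\sqrt\kappa\le C\sqrt T$.

Take a $T^{-3}$-net of $\mathcal X$ with at most $CT^{3d}$ points, and define $\xi_t$ as in Lemma 1 with the maximum taken over the net. Passing to the net point nearest $x^*$ gives

$$G(x^*)-\bar G_{t-1}(x^*)\le\xi_t\big(s_{t-1}(x^*)+CT^{-3}\big)+\big(\hat L+\mathbb E[\hat L\mid H_{t-1}]\big)T^{-3/2}.$$

The additional terms contribute $O(1)$ in expectation over all rounds. The proof of Lemma 3 and part 2 of Lemma 4 now yield

$$\mathrm{BayesRegret}(T)\le C+C\sqrt{T\tau^2\bar\gamma_T(\tau^2)\log T}.\tag{9}$$

**Upper bounds on the information gain.** Let $N=\lceil T/\tau^2\rceil\le2T/\kappa$. We claim that $\bar\gamma_T(\tau^2)\le3\bar\gamma_N(1)$.

Starting from $U_0=I$, let $x_i'$ maximize $\psi(x)^\top U_{i-1}^{-1}\psi(x)$, and put $U_i=U_{i-1}+\psi(x'_i)\psi(x_i')^\top$. These maxima are nonincreasing and at most $1$. The determinant lemma therefore gives

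$$\max_x\psi(x)^\top U_N^{-1}\psi(x)\le\frac2N\log\det U_N.$$

For any $x_1,\dots,x_T$, put $R=\tau^{-2}\sum_t\psi(x_t)\psi(x_t)^\top$. Then

$$\log\det(I+R)\le\log\det(U_N+R)\le\log\det U_N+\operatorname{tr}(U_N^{-1}R)\le3\log\det U_N,$$

which proves the claim.

For the SE kernel, $\bar\gamma_N(1)\le C\log^{d+1}(2N)$ [Srinivas et al., 2010]. For the Matérn kernel, $\bar\gamma_N(1)\le CN^{d/(2\nu+d)}\log^2(2N)$ [Iwazaki, 2025]. Substituting these bounds into (9) proves Corollary 1. ∎

**Optimality for a Matérn decision kernel.** Let $\mathcal X$ be a regular grid in $[0,1]^d$ with $K=q^d$ points, where $q=\lceil2(T/\kappa)^{1/(2\nu+d)}\rceil$. The Matérn Gram matrix of points separated by at least $1/q$ has smallest eigenvalue at least $c_0^2q^{-2\nu}$, for a constant $c_0>0$ [Wendland, 2005, Chapter 12].

Apply Theorem 2 with $\alpha_0=c_0q^{-\nu}$. The Matérn kernel is a decision kernel for the resulting prior, and every policy has regret at least

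$$c\,\kappa^{\frac\nu{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\big/\log^{5/2}T .$$

On this grid, Theorem 1 and the information gain bound above give the same rate, up to logarithms, for every prior with that decision kernel.
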